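# A tight quality guarantee for OSPF weight setting when optimal routes are short

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the OSPF weight setting problem one weight per link must serve all destinations, and every router divides its traffic equally among its shortest-path next hops. Let $N$ be the ratio of the total link capacity to the smallest link capacity. We analyze the rule that starts from unit weights and repeatedly adds one to the weights of overloaded links. For any directed network, capacities and demands, and for $2\le h\le(\ln N)^{o(1)}$, it yields in polynomial time an OSPF routing whose congestion is within a factor $N^{(1+o(1))\ln h/\ln\ln N}$ of the best fractional routing on paths of at most $h$ links. For every fixed $h\ge2$ the exponent is best possible, including its leading constant. On instances that have an optimal fractional routing on such paths, the best weights can be this far from the fractional optimum, and it is NP-hard to approximate their congestion within $N^{(1-\varepsilon)\ln h/\ln\ln N}$. A variant of the rule loses only a factor $(O(\log^2N))^h$ on acyclic networks of depth $h$, and also against fractional routing on minimum-hop paths in networks of diameter $h$.

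## 1 Introduction

A network running the Open Shortest Path First (OSPF) protocol is controlled through a single vector of link weights. Each router determines which of its outgoing links begin a shortest path to a destination, and gives those links equal shares of the traffic for that destination. The weight setting problem asks for weights that minimize the congestion, which is the largest ratio of load to capacity. It differs from multicommodity flow in two ways: the shares must be equal, and all destinations must use the same weights.

Fortz and Thorup [6] proved that the problem is NP-hard, and that on $n$ nodes the best weights can be worse than the best fractional routing by a factor $\Omega(n)$. They also found that local search comes close to the fractional optimum on realistic instances. Pióro et al. [12] gave a mixed-integer formulation, and Ericsson et al. [3] gave a genetic algorithm. Parmar, Ahmed and Sokol [11] observed that the available heuristics carry no guarantee, and sought one through valid inequalities and branch-and-cut. Their method certifies a gap on each instance, but gives no advance bound on the gap reached in polynomial time. Bley [1] proved hardness of approximation within $n^{1-\varepsilon}$ for the variant with unique shortest paths. Chiesa et al. [2] ruled out every constant factor for equal splitting unless P = NP, and showed that equal splitting is optimal on regular Clos networks. Zhou et al. [14] documented its losses when such networks become irregular. Parham et al. [10] obtained a factor $O(n\log n)$ for a single source-destination pair. Wang et al. [13] showed that shortest paths lose nothing if routers may split unequally. To our knowledge, no subpolynomial guarantee has been known for arbitrary capacities and demand matrices, even on acyclic networks of constant depth.

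In this paper we determine the guarantee that is attainable when the demand can be routed well on paths of few links. Our algorithm is a monotone form of the weight adjustment heuristic that Parmar et al. [11, Section 4.3] use to obtain a starting solution. For $2\le h\le(\ln N)^{o(1)}$, its congestion is within a factor

$$N^{(1+o(1))\ln h/\ln\ln N}$$

of the best fractional routing on paths of at most $h$ links. Here $N$ is the total capacity divided by the smallest capacity, so $N$ is the number of links when capacities are equal. The weights produced are integers no larger than $\log_2N$.

For each fixed $h\ge2$ we prove a matching gap and a matching hardness result, both on instances whose fractional optimum is attained on paths of at most $h$ links. The restriction on $h$ is also necessary: for every $\delta>0$, the gap is a fixed power of $N$ once paths of $(\ln N)^\delta$ links are allowed. When the comparison is restricted to shortest paths of a given metric, and these have a bounded number of links, we obtain a polylogarithmic factor.

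Several ingredients have precedents. Raising the lengths of congested links is standard in flow algorithms such as that of Garg and Könemann [8]. Those algorithms return an average of many routings, whereas we need the last routing alone to be good. Our basic estimate combines the monotonicity of distance labels, as used by Even and Shiloach [4], with a harmonic sum of the kind found in the paging analysis of Fiat et al. [5]. Our lower bounds use large demands to keep small links off shortest paths, a device that appears in Bley [1].

Section 2 defines the model. Section 3 gives the algorithms and their guarantees, Section 4 gives the lower bounds, and Section 5 concludes. Three proofs are placed in the Appendix.

## 2 A hop-limited routing model

Let $G=(V,E)$ be a simple directed graph with $m\ge2$ arcs and rational capacities $c_e>0$. The demand from $s$ to $t\ne s$ is a rational number $D_{st}\ge0$. We call $(s,t)$ a *demand pair* if $D_{st}>0$. We assume that there is at least one demand pair and that each is joined by a path. Paths are simple, and $c(A)=\sum_{e\in A}c_e$ for $A\subseteq E$.

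**OSPF routing.** Given positive weights $w$, let $d_v^t$ be the distance from $v$ to $t$. An arc $e=(v,u)$ is *active for $t$* if $d_v^t=w_e+d_u^t<\infty$. Every node other than $t$ divides its flow for $t$ equally among its outgoing active arcs. We write $L(w)$ for the resulting congestion, and $\mathrm{OPT}$ for its minimum over all positive real weights.

**Fractional routing.** A fractional routing divides each demand arbitrarily among paths. Let $L_\infty$ be the least congestion of such a routing. Let $L_h$ be the least congestion when only paths of at most $h$ arcs are allowed, with $L_h=\infty$ if some demand pair has no such path. An instance is *$h$-short* if $L_h=L_\infty$. This can be tested by linear programming. On an $h$-short instance $L_h\le\mathrm{OPT}$, so a bound relative to $L_h$ is also an approximation ratio. The OSPF routing itself is not subject to a hop limit.

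**Parameters.** Let $\Delta$ be the largest out-degree and $c_{\min}$ the smallest capacity. Put

$$N=\frac{c(E)}{c_{\min}},\qquad H=\sum_{i=1}^{\Delta}\frac1i,\qquad \lambda_0=\frac{\sum_{s,t}D_{st}}{c_{\min}}.$$

Then $N\ge m$ and $1\le H\le1+\ln N$. Every unit of demand uses at least one arc and uses no arc twice. Hence, for all $w$,

$$\lambda_0/N\le L_\infty\le L(w)\le\lambda_0. \tag{1}$$

For an integer $h\ge2$ we define

$$W_0=0,\qquad W_i=hW_{i-1}+1=\frac{h^i-1}{h-1}\quad(i\ge1). \tag{2}$$

A path of at most $h$ arcs whose weight is at least $W_i$ contains an arc of weight greater than $W_{i-1}$.

## 3 A weight adjustment algorithm

The basic procedure takes a target congestion $\lambda>0$.

> **Raise($\lambda$).** Set all weights to 1. In each round, compute the OSPF routing. If no arc $e$ has load greater than $\lambda c_e$, stop. Otherwise choose any nonempty set of such arcs and add 1 to their weights.

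We will charge each increase to the flow that caused it. The first step is to bound how often one unit of flow can be charged.

### 3.1 A single unit of flow

Consider any finite sequence $w^1\le w^2\le\cdots$ of positive weight vectors. Round $\tau$ uses $w^\tau$, and $R_\tau$ is the set of arcs with $w_e^{\tau+1}>w_e^\tau$. If $v$ can reach $t$, let $g_\tau(v,t)$ be the sum of the flows on the arcs of $R_\tau$ when one unit is sent from $v$ to $t$ under $w^\tau$. Put $\gamma_0=0$ and $\gamma_k=H(1+H)^{k-1}$ for $k\ge1$.

**Proposition 1.** *Let $J$ be an interval of rounds during which $d_v^t$ is constant and every shortest path from $v$ to $t$ has at most $k$ arcs. Then*

$$\sum_{\tau\in J}g_\tau(v,t)\le\gamma_k.$$

*Proof.* We use induction on $k$. If $v=t$ the sum is zero, and this covers $k=0$. Let $v\ne t$, and let $A_\tau$ be the set of arcs leaving $v$ that are active for $t$ in round $\tau$.

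For an arc $e=(v,u)$, both $w_e$ and $d_u^t$ are nondecreasing in $\tau$. Their sum is at least $d_v^t$, which is constant on $J$. Therefore $J_e=\{\tau\in J:e\in A_\tau\}$ is an initial segment of $J$, and both $w_e$ and $d_u^t$ are constant on $J_e$. In particular, $e\in R_\tau$ for at most one $\tau\in J_e$. During $J_e$, every shortest path from $u$ to $t$ extends through $e$ to a shortest path from $v$, so it has at most $k-1$ arcs. By induction,

$$\sum_{\tau\in J_e}\big(\mathbf 1[e\in R_\tau]+g_\tau(u,t)\big)\le1+\gamma_{k-1}.$$

Number the arcs with nonempty $J_e$ as $e_i=(v,u_i)$, so that $J_{e_1}\supseteq J_{e_2}\supseteq\cdots$. Then $|A_\tau|\ge i$ for $\tau\in J_{e_i}$. Equal splitting gives

$$\sum_{\tau\in J}g_\tau(v,t)=\sum_i\sum_{\tau\in J_{e_i}}\frac{\mathbf 1[e_i\in R_\tau]+g_\tau(u_i,t)}{|A_\tau|}\le\sum_{i=1}^{\Delta}\frac{1+\gamma_{k-1}}{i}\le\gamma_k,$$

where the last step uses $1+\gamma_{k-1}\le(1+H)^{k-1}$. □

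The bound depends neither on the number of rounds nor on the reason for raising an arc. It therefore remains valid when the weights are being changed on behalf of other destinations.

### 3.2 A general network

**Theorem 1.** *Let $h\ge2$ and $r\ge1$ be integers with $L_h<\infty$, and put*

$$\rho(h,r)=(1+H)^{hW_r}\,N^{1/r}.$$

*If $\lambda\ge\rho(h,r)L_h$, then Raise($\lambda$) stops, and no weight ever exceeds $W_r$.*

*Proof.* Every round except the last raises a weight, so it suffices to prove the bound on the weights. Suppose it fails. Consider only the rounds up to and including the first one that creates a weight greater than $W_r$.

The weights used in these rounds are integers between 1 and $W_r$. Every demand pair has a path of at most $h$ arcs, so its distance lies in $\{1,\dots,hW_r\}$. The rounds in which this distance equals $k$ form an interval, and during that interval the shortest paths of the pair have at most $k$ arcs. Proposition 1 gives, for every demand pair,

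$$\sum_\tau g_\tau(s,t)\le\sum_{k=1}^{hW_r}\gamma_k\le\Phi,\qquad\text{where }\Phi=(1+H)^{hW_r}. \tag{3}$$

For $0\le i\le r$, let $E_i$ be the set of arcs whose weight exceeds $W_i$ after these rounds. Then $E=E_0\supseteq\cdots\supseteq E_r\ne\emptyset$. Let $Q_i$ be the set of demand pairs for which every path of at most $h$ arcs meets $E_i$. A routing that attains $L_h$ sends all their demand across $E_i$, so

$$\sum_{(s,t)\in Q_i}D_{st}\le L_h\,c(E_i). \tag{4}$$

Fix $i\ge1$ and $e\in E_i$, and consider the round in which $w_e$ was raised from $W_i$ to $W_i+1$. In that round the load of $e$ exceeded $\lambda c_e$. Any pair contributing to this load had distance at least $W_i$. By (2), each of its paths of at most $h$ arcs contained an arc of weight greater than $W_{i-1}$. Weights never decrease, so the pair belongs to $Q_{i-1}$.

Summing over $e\in E_i$ and applying (3) and (4), we obtain

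$$\lambda\,c(E_i)<\sum_{(s,t)\in Q_{i-1}}D_{st}\sum_\tau g_\tau(s,t)\le\Phi L_h\,c(E_{i-1}). \tag{5}$$

Since $\lambda\ge\Phi N^{1/r}L_h$, this gives $c(E_i)<N^{-1/r}c(E_{i-1})$ for $i=1,\dots,r$. Thus $c(E_r)<c(E)/N=c_{\min}$, which contradicts $E_r\ne\emptyset$. □

The algorithm does not need to know $h$, $r$ or $L_h$.

**Theorem 2.** *A deterministic polynomial-time algorithm, using $O(m\log^2N)$ evaluations of an OSPF routing, finds integer weights $1\le w_e\le\log_2N$ such that*

$$L(w)\le2\rho(h,r)L_h\qquad\text{for all integers }h\ge2,\ r\ge1.$$

*In particular, if $N\to\infty$ and $2\le h\le(\ln N)^{o(1)}$, then*

$$L(w)\le N^{(1+o(1))\ln h/\ln\ln N}\,L_h. \tag{6}$$

*Proof.* Run Raise($2^{-j}\lambda_0$) for $j=0,\dots,\lceil\log_2N\rceil$. Abandon a run as soon as a weight exceeds $\log_2N$, and return the best result among the completed runs. By (1), the run with $j=0$ stops at once. Each run has $O(m\log N)$ rounds.

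Fix $h$ and $r$, and write $\rho=\rho(h,r)$. If $\rho L_h\ge\lambda_0$, the claim follows from (1). Otherwise (1) gives $2^{W_r}\le\rho<N$, so $W_r<\log_2N$. It also shows that one of the targets lies in $[\rho L_h,2\rho L_h)$. By Theorem 1, the run with that target is completed.

To obtain (6), take

$$r=\left\lfloor\frac{\ln\ln N-3\ln\ln\ln N}{\ln h}\right\rfloor.$$

Then $r\to\infty$ and $1/r=(1+o(1))\ln h/\ln\ln N$. Moreover $hW_r\le2h^r\le2\ln N/(\ln\ln N)^3$ and $\ln(1+H)=O(\ln\ln N)$. Hence

$$\ln(2\rho)\le\frac{\ln N}{r}+O\!\left(\frac{\ln N}{(\ln\ln N)^2}\right),$$

which proves (6). □

### 3.3 A prescribed set of shortest paths

A stronger guarantee holds if the admissible paths are the shortest paths of a given metric. Let $w^0$ be a vector of nonnegative integers. Let $L^0$ be the least congestion of a fractional routing that uses only $w^0$-shortest paths.

**Theorem 3.** *Suppose that every $w^0$-shortest path of every demand pair has at most $h$ arcs, where $h\ge2$. Then one can find in polynomial time positive integer weights $w$ that route all demand on $w^0$-shortest paths and satisfy*

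$$L(w)\le2\left(3(1+H)\Big(2+\frac{\ln N}{h}\Big)\right)^hL^0.$$

*Proof.* Let $r=\lceil(\ln N)/h\rceil$. Give each arc a level $j_e$, initially 1, and the weight

$$w_e=W_{r+1}w_e^0+W_{j_e}.$$

Modify Raise($\lambda$) so that it adds 1 to the levels of overloaded arcs. Put $\Phi=(r+1)^h(1+H)^h$. We claim that no level exceeds $r$ if $\lambda\ge\Phi N^{1/r}L^0$.

Otherwise, consider the rounds up to and including the first one that creates level $r+1$. In these rounds the terms $W_{j_e}$ contribute at most $hW_r<W_{r+1}$ to a $w^0$-shortest path of a demand pair. Since $w^0$ is integral, every $w$-shortest path of the pair is $w^0$-shortest, and so has at most $h$ arcs. The distance of the pair is a fixed number plus a sum of $h$ terms from $\{W_0,\dots,W_r\}$. It therefore takes at most $(r+1)^h$ values, and Proposition 1 gives $\sum_\tau g_\tau(s,t)\le\Phi$.

Let $E_i$ be the set of arcs whose final level exceeds $i$. Let $Q_i$ be the set of demand pairs all of whose $w^0$-shortest paths meet $E_i$. Then (4) holds with $L^0$ in place of $L_h$.

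Suppose a pair uses an arc of level $i$ in some round. Then the terms $W_{j_e}$ sum to at least $W_i$ on each of its $w^0$-shortest paths. By (2), each of these paths contains an arc of level greater than $i-1$, so the pair belongs to $Q_{i-1}$. Charging every $e\in E_i$ in the round in which it leaves level $i$ gives (5), again with $L^0$ in place of $L_h$. As before, $c(E_r)<c_{\min}$, which is a contradiction.

Now try the targets used in Theorem 2, abandoning a run when a level exceeds $r$. Each run has at most $mr$ rounds, and the weights have polynomially many bits. The best completed run has congestion at most $2\Phi N^{1/r}L^0$. Finally, $N^{1/r}\le3^h$ and $r+1\le2+(\ln N)/h$. □

Taking $w^0=0$ gives a factor $(O(\log^2N))^h$ relative to $L_\infty$ on every acyclic network of depth $h$, that is, one whose paths have at most $h$ arcs. Taking $w^0=1$ gives the same factor relative to the best fractional routing on minimum-hop paths in every network of diameter $h$. Neither case assumes anything about the capacities or the demands.

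### 3.4 A well connected network

On some networks every demand matrix has a good short routing. Call a network *symmetric* if every arc has a reverse arc of the same capacity, and let $c(v)$ be the total capacity leaving $v$. The following is a form of the shortening lemma of Kolman and Scheideler [9].

**Proposition 2.** *Let $F$ be a positive integer. Suppose that in a symmetric network the demands $c(u)c(v)/c(E)$, for $u\ne v$, have a fractional routing of congestion at most $F$ on paths of at most $F$ arcs. Then $L_{4F}\le3L_\infty$ for every demand matrix.*

*Proof.* See Appendix. □

On such networks with $F\le(\ln N)^{o(1)}$, Theorem 2 gives $L(w)\le N^{o(1)}L_\infty$ for every demand matrix.

## 4 A family of worst-case instances

We begin with a tree on which equal splitting performs badly. We then add shortcuts that a fractional routing can use but a good OSPF routing cannot.

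### 4.1 A harmonic tree

Take a complete $\Delta$-ary out-tree of depth $\ell$, and let $H_\Delta=\sum_{i\le\Delta}1/i$. Set $p=1$ at the root, and give the $i$th child of a node $v$ the value $p(v)/(iH_\Delta)$. The values of the children sum to that of their parent. This iterates the familiar example of one node with capacities $1,\frac12,\frac13,\dots$, in the spirit of the recursive constructions in [2].

**Proposition 3.** *If $b$ units start at the root and every inner node divides its flow equally among a nonempty set of children, then some leaf $v$ receives at least $H_\Delta^\ell\,p(v)\,b$ units.*

*Proof.* If a node uses $k$ children, one of them has index $i\ge k$ and receives a share $1/k\ge1/i$. Follow such children from the root to a leaf. □

Join every leaf $v$ to a new node $z$ by an arc of capacity $p(v)$. Give the tree arc entering a node $u$ capacity $p(u)$, and demand one unit from the root to $z$. This network has depth $h=\ell+1$, and it satisfies $L_\infty=1$, $\mathrm{OPT}\ge H_\Delta^{h-1}$ and $N=h(\Delta H_\Delta)^{h-1}$. Thus, for fixed $h$, the factor in Theorem 3 cannot be reduced below $\Omega((\log N)^{h-1})$.

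From now on the tree is binary. The two children of $v$ have values $\frac23p(v)$ and $\frac13p(v)$, every $3^\ell p(v)$ is an integer, and the factor in Proposition 3 is $(3/2)^\ell$.

### 4.2 Shortcuts

A *base instance* is an acyclic network with integer demands and two kinds of arcs. *Narrow* arcs have positive integer capacities, and *wide* arcs have infinite capacity. A *corridor* is a nonempty path of wide arcs that is the only path between its ends. Since the network is acyclic, every nonempty subpath of a corridor is a corridor.

A *two-piece routing of length $k$* assigns integer flows to paths so as to meet the demands within the capacities. Each of its paths must consist of at most two pieces, and each piece must be a narrow arc or a corridor of at most $k$ arcs.

**Proposition 4.** *Let $h\ge2$ and $r,K\ge1$ be integers. Suppose we are given a base instance and a two-piece routing of length $h^r$. Let $M$ be an integer bounding its number of arcs, its total demand and its total narrow capacity. In time polynomial in the input size and $r\log(hK)$, one can construct an $h$-short instance with integer data, with $c_{\min}=L_\infty=1$, and with*

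$$N\le10M^2(2hK)^r,$$

*such that:*

*(i) if some weights give the base instance congestion at most 1, then $\mathrm{OPT}=1$;*

*(ii) if all weights give the base instance congestion at least $\kappa$, then $\mathrm{OPT}\ge\min\{\kappa,K\}$.*

*Proof.* See Appendix. □

### 4.3 The gap

**Theorem 4.** *For all integers $h\ge2$ and $r\ge1$ there is an $h$-short instance with $N\ge3^{h^r}$ and*

$$\frac{\mathrm{OPT}}{L_h}\ \ge\ N^{1/(r+13)}\ \ge\ N^{\ln h/(\ln\ln N+13\ln h)}.$$

*Proof.* Put $\ell=h^r$ and $\kappa=(3/2)^\ell$. The base instance is the binary tree of depth $\ell$ with wide arcs, together with a narrow arc $(v,z)$ of capacity $3^\ell p(v)$ at each leaf. The only demand is $3^\ell$ units from the root to $z$. Saturating the narrow arcs gives a two-piece routing of length $\ell$. By Proposition 3, all weights give congestion at least $\kappa$.

Apply Proposition 4 with $M=4^\ell$ and $K=\lceil\kappa\rceil\le2\kappa$. The resulting instance has $L_h=1$, $\mathrm{OPT}\ge\kappa$ and

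$$3^\ell\le N\le10\cdot16^\ell(4h)^r\kappa^r.$$

Since $\ell\ge2$, we have $10\le\kappa^3$. Also $16^\ell\le\kappa^7$ and $(4h)^r\le\ell^3\le\kappa^3$. Hence $N\le\kappa^{r+13}$, which gives the first inequality. The second follows because $N\ge3^{h^r}$ implies $r\ln h\le\ln\ln N$. □

For fixed $h$ and $r\to\infty$, this matches (6). For fixed $r$ and $h\to\infty$, it gives a gap of $N^{1/(r+13)}$ with $h\le(\ln N)^{1/r}$. Thus no subpolynomial guarantee extends to $h=(\ln N)^\delta$ for a fixed $\delta>0$.

These instances have $O(2^\ell)$ nodes and gap at least $(3/2)^\ell$, so $N$ cannot be replaced by the number of nodes in (6). A remark in the Appendix shows that the gap persists, up to a constant factor, on symmetric networks.

### 4.4 Hardness of approximation

Theorem 4 leaves open whether an algorithm could do better relative to $\mathrm{OPT}$, for example by using a stronger relaxation. We exclude this by a reduction from Set Splitting. An instance of that problem is a set $X$ and a family $\mathcal S$ of subsets of size two or three. It is *splittable* if $X$ can be two-colored so that no member of $\mathcal S$ is monochromatic. Deciding this is NP-complete, by a theorem of Lovász (see [7, problem SP4]). Write $q=|X|+|\mathcal S|$.

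**Proposition 5.** *There is an absolute integer constant $\alpha$ with the following property. Given $(X,\mathcal S)$ and an integer $K\ge2$, one can construct, in time polynomial in $qK$, a base instance with $M=(qK)^\alpha$ and a two-piece routing of length $O(\log(qK))$. If $(X,\mathcal S)$ is splittable, some weights give congestion at most 1. Otherwise all weights give congestion at least $K$.*

*Proof.* See Appendix. □

**Theorem 5.** *For every fixed integer $h\ge2$ and every fixed $0<\varepsilon<1$, it is NP-hard to approximate $\mathrm{OPT}$ on $h$-short instances within a factor*

$$\psi(N)=N^{(1-\varepsilon)\ln h/\ln\ln N}.$$

*This holds even when the capacities and demands are integers written in unary.*

*Proof.* We may assume that $q$ is large. Put $\beta=\lceil(2\alpha+1)/\varepsilon\rceil$ and $Y=q^\beta$, and choose an integer $K$ with $\psi(Y)<K\le3\psi(Y)$. Then $K=q^{o(1)}$, so the routing in Proposition 5 has length $O(\ln Y)$. We can therefore apply Proposition 4 with

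$$r\le\frac{\ln\ln Y}{\ln h}+O(1).$$

For this $r$ we have $(2hK)^r\le(6h)^r\psi(Y)^r\le Y^{1-\varepsilon+o(1)}$. Hence, for large $q$,

$$N\le10(qK)^{2\alpha}\,Y^{1-\varepsilon+o(1)}\le Y.$$

Since $c_{\min}=L_\infty=1$, all capacities and demands are at most $N$. The reduction is thus polynomial even in unary.

The construction has at least $q$ arcs, so $N\ge q$. The function $\psi$ is increasing for large arguments, and therefore $\psi(N)\le\psi(Y)<K$. We have $\mathrm{OPT}=1$ if $(X,\mathcal S)$ is splittable, and $\mathrm{OPT}\ge K$ otherwise. An approximation within $\psi(N)$ distinguishes the two cases. □

## 5 Conclusions

For every fixed $h\ge2$, the worst-case gap between OSPF and fractional routing on $h$-short instances is $N^{(1+o(1))\ln h/\ln\ln N}$. Unless P = NP, this is also the best approximation ratio attainable in polynomial time on these instances. It is attained by adding one to the weights of overloaded links.

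The bounds are asymptotic, and they do not replace the numerical certificates that branch-and-cut provides on small networks. Two questions remain. The first is the exact power of $\log N$ in Theorem 3, which lies between $h-1$ and $2h$. The second is whether symmetric networks with equal capacities admit a subpolynomial guarantee with no assumption on path lengths.

## Appendix

### Proof of Proposition 2

Start from a routing that attains $L_\infty$. Divide the flow on each path of more than $4F$ arcs into $F$ equal parts, numbered $0,\dots,F-1$. Part $i$ follows the first $i$ arcs of the path, is transferred to the node $i$ arcs before its end, and then follows the last $i$ arcs.

The original flow leaving or entering a node $v$ is at most $L_\infty c(v)$. A path visits $v$ at most once, so the transfers starting at $v$ total at most $L_\infty c(v)/F$. The same bound holds for the transfers ending at $v$.

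Send a fraction $c(u)/c(E)$ of every transfer through each intermediate node $u$. The demands of the first legs are at most $L_\infty/F$ times the demands in the hypothesis, and so are those of the second legs. Each set of legs can thus be routed with congestion at most $L_\infty$ on paths of at most $F$ arcs. The total congestion is at most $3L_\infty$, and every resulting walk has at most $4F$ arcs. Removing cycles completes the proof. □

### Proof of Proposition 4

*Construction.* The *rank* of a corridor $P$ is the least $j\ge0$ such that $P$ has at most $h^j$ arcs. A corridor of rank $j\ge1$ can be cut into at most $h$ corridors of smaller rank; fix one such cutting. If $P$ has rank 0, let $e_P$ be its only arc. Otherwise let $e_P$ be a possible new arc from the first node of $P$ to the last, called a *shortcut*. A corridor is the only path between its ends, so shortcuts create no parallel arcs.

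In the given routing, replace each corridor piece $P$ by $e_P$. All paths now have at most two arcs. For $j=r,r-1,\dots,1$, process each corridor $P$ of rank $j$ for which $e_P$ carries a flow $f>0$:

1. Create the shortcut $e_P$ with capacity $f$.
2. Add a demand of $2Kf$ from the first node of $P$ to the last.
3. Route this demand along the at most $h$ arcs $e_{P'}$, where $P'$ runs over the parts of $P$.

Step 3 adds flow only at smaller ranks. The final load of each shortcut therefore equals its capacity.

Initially the sum of all arc loads is at most $2M$. One unit on an arc of rank $j$ gives rise to a total load, including itself, of at most

$$1+2hK+\cdots+(2hK)^j\le2(2hK)^j.$$

Hence the final sum of loads is at most $\Lambda=4M(2hK)^r$, and so is the total demand. Give every wide arc capacity $\Lambda$, so that no routing can overload it. Finally, add one arc on two new nodes, with capacity 1 and demand 1 between its ends.

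The routing just constructed shows that $L_h\le1$, and the last arc shows that $L_\infty\ge1$. Thus the instance is $h$-short. We have $c_{\min}=1$ and

$$N\le M+M\Lambda+\Lambda+1\le10M^2(2hK)^r.$$

There is at most one shortcut for each pair of nodes, which gives the running time.

*Proof of (i).* Keep the given weights, and give every shortcut a weight greater than their sum. No shortest path then uses a shortcut. The original demands are routed as in the base instance, and the demands added in step 2 follow their corridors. No arc is overloaded.

*Proof of (ii).* Fix positive weights. Call an arc *taut* if it is a shortest path between its own ends. Every arc of a shortest path is taut. If no shortcut is taut, the original demands are routed as in the base instance, and the congestion is at least $\kappa$.

Otherwise let $e_P=(u,v)$ be a taut shortcut of least weight, and let $f$ be its capacity. Any other shortest path from $u$ to $v$ has at least two arcs, all of them taut and lighter than $e_P$. Such a path contains no shortcut, so it is $P$. Hence at most two arcs leaving $u$ are active for $v$, and $e_P$ is one of them. It carries at least half of the demand $2Kf$, so the congestion is at least $K$. □

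**Remark.** To make the instance of Theorem 4 symmetric, add the reverse of every arc with the same capacity, and the reverse of every demand created in step 2. Routing the new demands on the reversed paths shows that the instance remains $h$-short. The value of $N$ doubles.

At most three arcs other than shortcuts leave any tree node. By the argument above, a taut shortcut of least weight carries at least a quarter of its added demand, which gives congestion at least $K/2$. If no shortcut is taut, the flow from the root to $z$ never returns from a child to its parent, because the active arcs for $z$ form no cycle. Proposition 3 then applies as before. In both cases the congestion is at least $\kappa/2$.

### Proof of Proposition 5

*Construction.* Let $\ell$ be the least integer with $(3/2)^\ell\ge6qK$, and put

$$B_1=3^\ell,\qquad B_2=2KqB_1,\qquad B_3=6K2^\ell B_2.$$

There is one common node $z$. For each $x\in X$ create the following.

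- A binary tree $T_x$ of depth $\ell$ as in Section 4.1, with root $b_x$ and wide arcs.
- A copy $T'_x$ with root $b'_x$. Every inner node of this copy is also joined to its first child by a path of two wide arcs through a new node. We write $v'$ for the copy of $v$.
- For each leaf $v$ of $T_x$, a wide arc $(v,v')$ and narrow arcs $(v,z)$ and $(v',z)$, each of capacity $qB_1p(v)$.
- Nodes $a_x$ and $y_x$, with wide arcs $(a_x,y_x)$ and $(y_x,b_x)$.
- A narrow arc $(y_x,b'_x)$ of capacity $qB_1$, and a narrow arc $(a_x,b_x)$ of capacity $2^\ell B_2$.

For each $S\in\mathcal S$ create nodes $o_S,s_S,t_S$, and wide arcs $(o_S,y_x)$, $(s_S,a_x)$ and $(b_x,t_S)$ for all $x\in S$. The demands are:

| Demand | Source | Destination | Amount |
|---|---|---|---|
| small | $o_S$ | $z$ | $B_1$ |
| medium | $a_x$ | each leaf of $T'_x$ | $B_2$ |
| large | $s_S$ | $t_S$ | $B_3$ |

The network is acyclic. Since $\ell=O(\log(qK))$, its size and all its finite data are polynomial in $qK$.

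*A two-piece routing.* For each $S$ fix an element $x\in S$.

- The small demand sends $B_1p(v)$ units along the corridor $o_S,y_x,b_x,\dots,v$ and then along $(v,z)$, for each leaf $v$ of $T_x$.
- The large demand follows the corridors $s_S,a_x,y_x$ and $y_x,b_x,t_S$.

For every $x\in X$, the medium demand from $a_x$ to $v'$ uses $(a_x,b_x)$ and then the corridor $b_x,\dots,v,v'$. All capacities are respected, and every corridor used has at most $\ell+2$ arcs.

*The splittable case.* Name the two colors *open* and *closed*.

- If $x$ is open, block $(a_x,y_x)$, $(y_x,b_x)$ and all arcs $(s_S,a_x)$.
- If $x$ is closed, block $(a_x,b_x)$, $(y_x,b'_x)$ and all arcs $(o_S,y_x)$.

Give weight 2 to the parent-to-child arcs of each $T'_x$, and weight 1 to all other unblocked arcs. Give each blocked arc a weight greater than the sum of these. Every set contains both colors, so every demand pair has an unblocked path and uses only unblocked paths.

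Large demands pass through closed elements and use only wide arcs. The medium demands of a closed element also use only wide arcs. Those of an open element put $2^\ell B_2$ units on $(a_x,b_x)$ and use no other narrow arc.

Small demands pass through open elements and put at most $qB_1$ units on each arc $(y_x,b'_x)$. All paths from $b'_x$ to $z$ have the same weight. Thus each inner node of $T'_x$ sends two thirds of this flow to its first child and one third to its second. The arc $(v',z)$ receives at most $qB_1p(v)$ units. The congestion is therefore at most 1.

*The unsplittable case.* Fix any positive weights. Call $x$ open if $(a_x,b_x)$ is taut, and closed otherwise. Some $S\in\mathcal S$ is monochromatic.

(i) *All elements of $S$ are open.* For some $x\in S$, the node $a_x$ receives at least $B_3/3$ units destined for $t_S$. Every path from $a_x$ to $t_S$ passes through $b_x$, so the taut arc $(a_x,b_x)$ is active for $t_S$. Only two arcs leave $a_x$. This arc therefore carries at least $B_3/6=K2^\ell B_2$ units, which is $K$ times its capacity.

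(ii) *All elements of $S$ are closed.* For some $x\in S$, the node $y_x$ receives at least $B_1/3$ units destined for $z$.

Suppose first that $(y_x,b'_x)$ is active for $z$. It then begins a shortest path that passes through some leaf $v'$ of $T'_x$, so it is also active for $v'$. Since $x$ is closed, the whole medium demand from $a_x$ to $v'$ passes through $y_x$. Only two arcs leave $y_x$. Hence $(y_x,b'_x)$ carries at least $B_2/2=KqB_1$ units, which is $K$ times its capacity.

Suppose instead that $(y_x,b'_x)$ is not active for $z$. Then at least $B_1/3$ units for $z$ enter $b_x$. The destinations of the large demands have no outgoing arcs, so this flow descends $T_x$. By Proposition 3, some leaf $v$ receives at least

$$(3/2)^\ell\,p(v)\,B_1/3\ \ge\ 2KqB_1p(v)$$

units. All of it reaches $z$ through $(v,z)$ or $(v',z)$, so one of these arcs carries at least $K$ times its capacity.

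In every case the congestion is at least $K$. □
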